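# Outer Nesterov Momentum Accelerates SGD, Even on One Worker: Sharp Rates for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

DiLoCo and SNOO run $K$ local steps and pass the resulting displacement to an outer Nesterov update. They improve training even with a single worker, although Nesterov momentum applied at every step is known not to accelerate small-batch SGD. We determine the rate of this method on least squares, with plain SGD as the inner optimizer. Sampling noise costs only a constant factor once the samples drawn in one round outnumber, by a constant factor, an effective dimension of the problem. For Gaussian data this condition is also necessary for stability. It follows that one worker with batch size one needs $O(\sqrt{\kappa\tilde\kappa}\log(\kappa/\varepsilon))$ samples, where $\kappa$ and $\tilde\kappa$ are the condition number and the statistical condition number, and polynomially fewer on power-law spectra. For every Gaussian covariance we give the best achievable rate on one worker up to a universal constant. No method in a family that includes accelerated SGD does better, while outer heavy-ball momentum can be polynomially slower. The upper bound extends to noisy labels and, locally, to overparameterized networks.

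## 1 Introduction

When a model is trained on many machines, synchronizing after every gradient is expensive. Two-phase optimizers synchronize less often. Each of $W$ workers takes $K$ steps from the shared parameters, and an outer optimizer treats the average displacement, called the *pseudo-gradient*, as a gradient. The usual outer optimizer is Nesterov momentum.

> **Algorithm 1 (Two-phase optimization with outer Nesterov momentum).** Fix an inner rate $\eta$, a batch size $b$, an outer rate $\alpha>0$ and a momentum $0\le\beta<1$. Set $u_{-1}=0$. In round $t=0,1,\dots$:
>
> 1. Each worker $w$ runs $K$ SGD steps from $\theta_t$ on fresh minibatches and reaches $\theta^{(w)}_{t,K}$.
> 2. $P_t=\theta_t-\frac1W\sum_w\theta^{(w)}_{t,K}$.
> 3. $u_t=\beta u_{t-1}+P_t$ and $\theta_{t+1}=\theta_t-\alpha(\beta u_t+P_t)$.

This is the template of DiLoCo (Douillard et al., 2023) and, for $W=1$, of SNOO (Kallusky et al., 2025). Two observations about it call for an explanation. First, Nesterov momentum works better in the outer step than heavy-ball momentum or none. Second, the method helps with a single worker, where no communication is saved, and the reported gain grows with model size.

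Sharma et al. (2026) recently characterized the mean-square stability of Algorithm 1 on random quadratics by the spectral radius of a map on second moments. They leave the rate of convergence open. The known rates do not explain the second observation, because at $W=1$ their stochastic term is that of plain SGD. We show that this term disappears once the blocks of local steps are long enough, and we find how long they must be.

We prove four results.

1. **A threshold.** Stability and speed are governed by the effective dimension at the ridge level $(1-\beta)/(\alpha\eta K)$. If it is small compared with $WKb$, the method converges within a factor four of its noise-free rate. If it is large and the data are Gaussian, the method is unstable (Theorem 1).
2. **Acceleration.** On every random quadratic, the unmodified algorithm attains an accelerated rate with any number of workers (Theorem 2). With one worker it matches the accelerated SGD of Jain et al. (2018), and it improves on their bound for power-law spectra.
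3. **Optimality.** For every Gaussian spectrum we compute the best rate on one worker over block lengths, step sizes and momentum rules, and outer Nesterov momentum attains it (Theorem 3). On power-law spectra this holds for any number of workers. Local training is then as fast per step as the best fully synchronous accelerated SGD (Corollary 7).
4. **Extensions.** The rate persists with noisy labels, down to the statistical error, and near interpolating minima of smooth networks (Propositions 8 and 9).

## 2 Related Work

Sharma et al. (2026) split stability into a mean condition and a loop gain. Our proofs use the same split, evaluate the loop gain up to constants, and turn it into a rate. Agarwala (2026) analyzes stochastic two-phase dynamics without momentum. He also shows, for exact gradients, that outer momentum acts on a compressed spectrum and that the Nesterov form has an advantage there. Khaled et al. (2025) prove accelerated guarantees under a uniform variance bound.

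The closest rate is due to Novoselov et al. (2026). For quadratic objectives under interpolation, their accelerated outer method reaches excess loss of order $L/(KT^2)+L/(WKT)$ after $T$ rounds from unit distance, where $L$ is the sample smoothness. They prove that this is minimax optimal up to logarithms. Garg and Dereziński (2026) obtain a corresponding linear rate for minibatch momentum. In both results the total number of samples is no smaller than for SGD. Theorem 2 recovers a bound of this form in the worst case and removes the term $L/(WKT)$ above the threshold.

For single-loop methods, Kidambi et al. (2018) show that heavy-ball and Nesterov momentum can fail to accelerate SGD. Jain et al. (2018) and Liu and Belkin (2020) design modified schemes that succeed. Ferbach et al. (2025) tune such schemes to power laws, and a head–tail estimate of their noise appears in arXiv:2612.08755. Morwani et al. (2026) prove a lower bound for accelerated SGD on power-law spectra and leave upper bounds to future work. Theorem 3 extends their lower bound to all spectra and block lengths, and shows that Algorithm 1 attains it.

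Wrapping momentum around an inner solver goes back at least to Catalyst (Lin et al., 2015) and Katyusha X (Allen-Zhu, 2018), which rely on accurate proximal steps or variance reduction. Our use of transfer functions follows Yarotsky and Velikanov (2024) and Yarotsky (2025).

## 3 Setup

### 3.1 Random quadratics and the noise dimension

As in Sharma et al. (2026), the minibatch losses are
$$\ell_\xi(\theta)=\tfrac12(\theta-\theta^*)^\top H_\xi(\theta-\theta^*),\qquad H_\xi\succeq0,$$
with $\xi$ drawn independently at every step of every worker. We work on the complement of the common flat directions, so that $H=\mathbb E H_\xi$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d=\mu>0$. We write $e_t=\theta_t-\theta^*$ and $\|v\|_G^2=v^\top Gv$.

Let $L$ be the smallest number with $\mathbb E[H_\xi^2]\preceq LH$, and let $\kappa=L/\mu$. Then $L\ge\lambda_1$, and SGD at rate $1/L$ needs $O(\kappa\log(1/\varepsilon))$ steps to reduce the squared error by a factor $\varepsilon$. **Throughout, $\eta\le1/L$.** At $K=1$ this is no restriction, since only the product $\alpha\eta$ matters.

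**Definition 1 (Noise dimension).** For $\lambda\ge0$, let $n(\lambda)$ be the smallest number with
$$\mathbb E\big[(H_\xi-H)(H+\lambda I)^{-1}(H_\xi-H)\big]\preceq n(\lambda)H .$$

The function $n$ is non-increasing, $n(\lambda)\le L/\lambda$, and $1+n(0)\le\kappa$. For regression with batch size one, $1+n(0)$ is the statistical condition number $\tilde\kappa$ of Jain et al. (2018).

In the *Gaussian model*, $H_\xi$ is the average of $b$ independent matrices $xx^\top$ with $x\sim\mathcal N(0,H)$. For symmetric $Y$,
$$\mathbb E[(H_\xi-H)Y(H_\xi-H)]=\tfrac1b\big(\operatorname{tr}(HY)H+HYH\big).\tag{1}$$
With the usual effective dimension $d(\lambda)=\sum_i\lambda_i/(\lambda_i+\lambda)$, this gives
$$L=\lambda_1+\frac{\operatorname{tr}H+\lambda_1}{b},\qquad \frac{d(\lambda)}b\le n(\lambda)\le\frac{2d(\lambda)}b .\tag{2}$$

### 3.2 Outer rules and relaxation time

To compare outer optimizers, we place Algorithm 1 in the family
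$$\theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})-\alpha P_t-\alpha\nu(P_t-P_{t-1}),\qquad \nu\ge0,\tag{3}$$
with $\theta_{-1}=\theta_0$ and $P_{-1}=0$. Algorithm 1 is the case $\nu=\beta$, and heavy-ball momentum is $\nu=0$. Local SGD and Lookahead have $\nu=\beta=0$. At $K=1$, a free $\nu$ gives accelerated SGD in the form studied by Morwani et al. (2026), with total batch size $Wb$.

**Definition 2 (Relaxation time).** Let $\varrho=\sup_{e_0}\limsup_t(\mathbb E\|e_t\|^2)^{1/t}$. The iteration is *stable* if $\varrho<1$. Its *relaxation time* is then $R=1/(1-\varrho)$ rounds, or $N=KR$ steps per worker. We write $\bar R$ for the relaxation time when every $H_\xi$ is replaced by $H$.

## 4 The Stability Threshold and the Rate

### 4.1 Samples per round and the effective dimension

> **Theorem 1 (Threshold).** For Algorithm 1, put
> $$\lambda=\frac{1-\beta}{\alpha\eta K},\qquad g=\frac{\eta L}{W}+\frac{n(\lambda)}{WK}.$$
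>
> (i) If $\alpha\le1$ and $g<1/20$, the iteration is stable.
>
> (ii) If $\alpha\le1$ and $g\le1/640$, then $\bar R\le R\le4\bar R$.
>
> (iii) In the Gaussian model, for any $\alpha$, the iteration is unstable if $d(\lambda)\ge10\,WKb$.

All proofs are in Appendix A. The mechanism is the last term of (3). Consider a direction in which the mean of $\alpha P_t$ is $a$ times the error. Heavy-ball momentum damps oscillations in this direction at rate $1-\beta$, so the noise it accumulates is unbounded as $\beta\to1$. Nesterov momentum damps them at rate $1-\beta+\beta a$. In the Gaussian model, each direction then adds $O(1/(WKb))$ to the loop gain, however close $\beta$ is to one.

For Gaussian data with $\alpha\le1$ and $\eta L\le1/40$, the number of workers needed for stability is therefore $\Theta(1+d(\lambda)/(Kb))$. At fixed $\alpha,\beta,\eta$, this expression does not increase with $K$. This complements the exponential growth that Sharma et al. (2026) find when the inner steps are themselves unstable.

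### 4.2 The tuned rate

Local steps do two things at once. They supply the samples that Theorem 1 requires, and they reduce the condition number seen by the outer step to about $\kappa/K$. Balancing the two gives the following bound.

> **Theorem 2 (Acceleration).** Consider any random quadratic and any $W\ge1$. Let $\lambda\ge\mu$ and
> $$K\ge\max\Big\{\frac{640L\mu}{\lambda^2},\ \frac{1280\,n(\lambda)}{W}\Big\}.$$
> Run Algorithm 1 with $\alpha=1$, $1-\beta=\mu/(2\lambda)$ and $\eta=\mu/(2\lambda^2K)$. Then $R\le8\lambda/\mu$, and for all $t$,
> $$\mathbb E\|e_t\|^2\le1280\Big(\frac{2\lambda}{\mu}\Big)^3e^{-\mu t/(4\lambda)}\|e_0\|^2 .$$
> With the smallest admissible $K$,
> $$N=O\Big(\frac L\lambda+\frac\lambda\mu\Big(1+\frac{n(\lambda)}W\Big)\Big).\tag{4}$$

For Gaussian data, the tradeoff (4) has a converse on every individual problem.

> **Theorem 3 (Optimality on every spectrum).** In the Gaussian model, let $L_W=\lambda_1+\operatorname{tr}H/(Wb)$ and
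> $$N^*(\ell)=\min_{\lambda\ge\mu}\Big\{\frac\ell\lambda+\frac\lambda\mu\Big(1+\frac{d(\lambda)}{Wb}\Big)\Big\}.$$
>
> (i) Some tuning of Algorithm 1 has $N\le C\,N^*(L)$, with $C$ universal.
>
> (ii) Every stable iteration of the form (3), with any $K,\alpha,\beta,\nu$ and $\eta\le1/L$, has $N\ge10^{-3}N^*(L_W)$.
>
> The two bounds agree up to a constant if $W=1$, and for every $W$ if $\operatorname{tr}H=O(b\lambda_1)$.

Accelerated SGD owes its speed to the extra parameter $\nu$. Theorem 3 shows that the block length can take the place of this parameter.

## 5 Implications for $\beta$, $K$ & $W$

### 5.1 One worker is enough

Substituting $n(\lambda)\le L/\lambda$ in Theorem 2 gives $R=O(1+\sqrt{\kappa/K}+\kappa/(WK))$ for every $K$ and $W$. This is the linear-rate counterpart of the bound of Novoselov et al. (2026). Substituting $n(\lambda)\le n(0)$ instead removes the last term.

> **Corollary 4 (Square-root rate).** If $WK\ge1280\,n(0)$, Algorithm 1 can be tuned so that $R=O(1+\sqrt{\kappa/K})$. With $K\asymp1+n(0)/W$, it reaches $\mathbb E\|e_t\|^2\le\varepsilon\|e_0\|^2$, for $\varepsilon\le1/2$, after
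> $$O\Big(\sqrt{\kappa\,(1+n(0)/W)}\ \log(\kappa/\varepsilon)\Big)$$
> steps per worker.

For regression with $W=b=1$, this is $O(\sqrt{\kappa\tilde\kappa}\log(\kappa/\varepsilon))$ samples. Over the class of random quadratics, no first-order algorithm has a better rate. We show this by adapting the Bernoulli masking of Novoselov et al. (2026).

> **Proposition 5 (All first-order methods).** Let $n_0\ge0$, $\kappa\ge2(1+n_0)$ and $Q\ge1$. In a sufficiently high dimension, consider any randomized algorithm that queries $Q$ gradients of fresh minibatch losses and outputs $\hat\theta$. There is a random quadratic with condition number at most $\kappa$, $n(0)\le n_0$ and $\|\theta^*\|=1$ on which
> $$\mathbb E\|\hat\theta-\theta^*\|^2\ge10^{-3}\exp\Big(-\frac{12\,Q}{\sqrt{\kappa(1+n_0)}}\Big).$$

### 5.2 Momentum, local steps and the Nesterov form are all needed

> **Proposition 6 (Removing one ingredient).** In the Gaussian model, a stable iteration of the form (3) satisfies the following.
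>
> (a) If $\beta=\nu=0$, then $N\ge\lambda_1/(32\mu)$ for every $K$.
>
> (b) If $K=1$ and $\nu=\beta$, then $d(4\mu N)<10\,Wb$. If $K=1$ and $\nu=0$, then $N\ge\operatorname{tr}H/(32\mu Wb)$.
>
> (c) If $\nu=0$, then for every $K$,
> $$N\ge\frac1{42}\inf_{\sigma>0}\Big\{\frac L{\sqrt{\sigma\mu}}+\frac1{\mu Wb}\sum_{\lambda_i\le\sigma}\lambda_i\Big\}.$$

The heavy-ball bound in (b) is due to Morwani et al. (2026). We include it for comparison.

### 5.3 Power-law spectra

> **Corollary 7 (Exponents).** In the Gaussian model, let $\lambda_i=i^{-\gamma}$ with $\gamma>1$, let $b=1$, and let $1\le W\le\sqrt d$. The following bounds hold, with constants that depend only on $\gamma$.

| Method | Steps per worker, $N$ | At $\gamma=2$, $W=1$ |
|---|---|---|
| No momentum, any $K$ | $\Omega(d^\gamma)$ | $d^2$ |
| Heavy ball, $K=1$ | $\Omega(d^\gamma/W)$ | $d^2$ |
| Nesterov, $K=1$ | $\Omega((d/W)^\gamma)$ | $d^2$ |
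| Heavy ball, any $K$ | $\Omega\big(d^{\gamma(2\gamma-1)/(3\gamma-2)}W^{-\gamma/(3\gamma-2)}\big)$ | $d^{3/2}$ |
| Any rule (3), any $K$ | $\Omega\big((d^\gamma/W)^{\gamma/(2\gamma-1)}\big)$ | $d^{4/3}$ |
| **Algorithm 1**, $K\asymp(d/W^2)^{\gamma/(2\gamma-1)}$ | $O\big((d^\gamma/W)^{\gamma/(2\gamma-1)}\big)$ | $d^{4/3}$ |

Algorithm 1 thus matches the best synchronous accelerated SGD at the same total batch size, while communicating only once every $K$ steps. On one worker, its advantage over ordinary momentum grows polynomially with the dimension. The bound $\sqrt{\kappa\tilde\kappa}$ would give $d^{3/2}$ in the last column.

## 6 Noisy Labels and Neural Networks

### 6.1 No common minimizer

Add a term $v_\xi^\top(\theta-\theta^*)$ to $\ell_\xi$, with $\mathbb Ev_\xi=0$ and $\Gamma=\mathbb E[v_\xi v_\xi^\top]$. The vector $v_\xi$ may be correlated with $H_\xi$. Let $\bar\theta_T$ be the average of the inner iterates $\theta^{(w)}_{t,k}$ over all workers, $0\le k<K$ and $T\le t<2T$.

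> **Proposition 8 (Statistical rate).** With the tuning of Theorem 2, let $\Psi=\eta\operatorname{tr}\Gamma+\operatorname{tr}((H+\lambda I)^{-1}\Gamma)/(WK)$. For a universal $C$,
> $$\mathbb E\|\bar\theta_T-\theta^*\|_H^2\le C\,\frac{\operatorname{tr}(H^{-1}\Gamma)+n(0)\Psi}{WKT}+C\lambda_1\Big(\frac\lambda\mu\Big)^3e^{-\mu T/(4\lambda)}\|e_0\|^2 .$$

For Gaussian regression with independent label noise of variance $\sigma^2$, we have $\Gamma=\sigma^2H/b$ and $\Psi\le\sigma^2$. The first term is then $O(\sigma^2d/(WKbT))$, the rate of ordinary least squares on the pooled samples.

### 6.2 Networks near an interpolating minimum

Let $\psi(\theta)\in\mathbb R^m$ be the residuals of a twice continuously differentiable model on $m$ examples. Train it with the squared loss on minibatches drawn uniformly with replacement. Suppose that $\psi(\theta^*)=0$ and that $J=\nabla\psi(\theta^*)$ has linearly independent rows. The minibatch Hessians at $\theta^*$ define a random quadratic on the range of $J^\top$.

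> **Proposition 9 (Local acceleration).** Tune Algorithm 1 as in Theorem 2 for this quadratic. For every $\varepsilon>0$ there is a neighborhood of $\theta^*$ from which, with probability at least $1-\varepsilon$, the iterates converge to an interpolating point and
> $$\limsup_t\|\psi(\theta_t)\|^{2/t}\le e^{-\mu/(5\lambda)}.$$

## 7 Discussion

On least squares, outer Nesterov momentum is an accelerated stochastic method in its own right, apart from any saving in communication. The results also suggest an order in which to choose hyperparameters. First make the number of samples per round exceed the effective dimension. Then set the momentum as if the gradients were exact.

**Extensions.** For general smooth convex losses with fresh samples, the gap between $L/(KT)$ and $L/(KT^2)$ identified by Novoselov et al. (2026) remains open. Our global results use the linearity of the mean pseudo-gradient and do not close it.

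**Limitations.** The lower bounds for individual spectra assume Gaussian data, $\eta\le1/L$ and a rule of the form (3) with constant coefficients. They do not cover long-memory methods such as that of Yarotsky (2025). We do not treat AdamW or Muon as inner optimizers, and we have not optimized the constants.

## A Proofs

We use the notation
$$\delta=1-\beta,\qquad\tau=\eta K,\qquad s=\alpha\tau,\qquad\bar D=I-(I-\eta H)^K,\qquad X=\alpha\bar D .$$
Since $\eta\lambda_i\le1$, the eigenvalues $a_i$ of $X$ satisfy
$$\frac{s\lambda_i}{1+\tau\lambda_i}\le a_i\le\min\{\alpha,\,s\lambda_i\}.\tag{5}$$

### A.1 The noise of one block

Fix a round and a worker, and condition on $e_t=e$. The inner errors obey
$$e_{t,k+1}=(I-\eta H)e_{t,k}-\eta\zeta_k,\qquad\zeta_k=(H_{\xi_k}-H)e_{t,k}.$$
The $\zeta_k$ are martingale differences, and the worker's displacement is
$$\bar De+\eta\sum_{k<K}(I-\eta H)^{K-1-k}\zeta_k .\tag{6}$$
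Hence $\alpha P_t=Xe_t+\Delta_t$, where $\Delta_t$ has conditional mean zero. The workers are conditionally independent, so for any $G\succeq0$ that commutes with $H$,
$$\mathbb E\|\Delta_t\|_G^2\le\frac{\alpha^2\eta^2}{W}\sum_{k<K}\mathbb E\|\zeta_k\|_G^2 .\tag{7}$$

Because $\eta L\le1$, each inner step satisfies $\mathbb E\|e_{t,k+1}\|^2\le\mathbb E\|e_{t,k}\|^2-\eta\,\mathbb E\|e_{t,k}\|_H^2$. Summing over $k$ and applying Jensen's inequality to the last iterate gives
$$\eta\sum_{k<K}\mathbb E\|e_{t,k}\|_H^2\le\|e\|^2-\|(I-\bar D)e\|^2\le2\|e\|_{\bar D}^2 .\tag{8}$$

Let $\lambda=\delta/s$. By (5), $a_i+\delta\ge s(\lambda_i+\lambda)/(1+\tau\lambda_i)$, so
$$(X+\delta I)^{-1}\preceq\frac1\alpha\Big[I+\frac1\tau(H+\lambda I)^{-1}\Big].\tag{9}$$
Apply (7) with $G$ equal to the right side of (9), and use the definitions of $L$ and $n(\lambda)$. With (8), this yields
$$\mathbb E\|\Delta_t\|^2_{(X+\delta I)^{-1}}\le\frac{\alpha\eta^2}{W}\Big(L+\frac{n(\lambda)}\tau\Big)\sum_{k<K}\mathbb E\|e_{t,k}\|_H^2\le2g\,\|e\|_X^2 .\tag{10}$$

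### A.2 The outer recurrence

Define
$$q(z)=(1+\nu)z-\nu,\qquad p_a(z)=(z-1)(z-\beta)+a\,q(z).$$
Taking generating functions in (3) gives
$$e_t=h_t(X)e_0-\sum_{j<t}\varphi_{t-j}(X)\Delta_j,\tag{11}$$
where
$$\sum_th_t(a)z^{-t}=\frac{z(z-\beta)}{p_a(z)},\qquad\sum_t\varphi_t(a)z^{-t}=\frac{q(z)}{p_a(z)} .$$
In each eigendirection of $H$, the terms of (11) are orthogonal in $L^2$.

**The noise gain.** Suppose both roots of $p_a$ lie in the open unit disc. By the Yule–Walker equations, the autocovariances $c_0,c_1$ of the filter $1/p_a$ satisfy $c_0\pm c_1=1/\big((1-p_a(0))\,p_a(\pm1)\big)$. The sum $S(a)=\sum_t\varphi_t(a)^2$ equals $\frac12q(1)^2(c_0+c_1)+\frac12q(-1)^2(c_0-c_1)$. Therefore
$$S(a)=\frac1{2(\delta+\nu a)}\Big[\frac1a+\frac{(1+2\nu)^2}{2(1+\beta)-(1+2\nu)a}\Big].\tag{12}$$
At $\nu=\beta$ this agrees with the one-dimensional formula of Sharma et al. (2026).

**The roots.** If both roots $z_1,z_2$ of $p_a$ have modulus at most $r<1$, then
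$$a\ge(1-r)^2,\qquad\delta+\nu a\ge1-r^2,\qquad a\ge\tfrac12(1-r)(\delta+\nu a),\qquad(1+2\nu)a<4 .\tag{13}$$
The first bound follows from $a=p_a(1)=|1-z_1||1-z_2|$, and the second from $\delta+\nu a=1-z_1z_2$. For the third, $|1-z_1|+|1-z_2|\ge2-z_1-z_2\ge\delta+\nu a$. One factor of $a$ is thus at least $(\delta+\nu a)/2$, and the other is at least $1-r$. The fourth follows from $p_a(-1)>0$.

**Stability bounds the roots.** We have $\mathbb Ee_t=h_t(X)e_0$ and $\|\mathbb Ee_t\|^2\le\mathbb E\|e_t\|^2$. Every pole of $z(z-\beta)/p_{a_i}(z)$ therefore has modulus at most $\sqrt\varrho$.

A nonzero root of $p_{a_i}$ can fail to be a pole only if $\beta>0$ and $q(\beta)=0$, that is, $\nu=\beta/\delta$. This does not happen for $\nu\in\{0,\beta\}$. When it does happen, (3) produces the same iterates as the parameters $(\alpha/\delta,0,0)$ in place of $(\alpha,\beta,\nu)$, and we use those instead. We may thus assume that all roots of all $p_{a_i}$ have modulus at most $\sqrt\varrho$.

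### A.3 Proof of Theorem 1(i) and (ii)

Here $\nu=\beta$ and $0<a_i\le1$. For $0<a\le1$ we have $p_a(1)>0$, $p_a(-1)\ge1$ and $0\le p_a(0)<1$, so both roots lie in the open unit disc. Let $r_0<1$ be the largest root modulus over all $a_i$. Then $\bar R=1/(1-r_0^2)\le R$.

Since $\delta+\beta a\ge\max\{\delta,a\}$, formula (12) gives
$$aS(a)\le\frac{10}{a+\delta}.\tag{14}$$

For $r_0<r\le1$, put $S_r(a)=\sum_tr^{-2t}\varphi_t(a)^2$ and $C_r=\max_iS_r(a_i)/S(a_i)$. Consider the finite sum $U_T=\sum_{t\le T}r^{-2t}\,\mathbb E\|e_t\|_X^2$. By (11), (14) and (10),
$$U_T\le\sum_{t\ge0}r^{-2t}\|h_t(X)e_0\|_X^2+20\,C_r\,g\,U_T .\tag{15}$$

**Part (i).** As $r\to1$ we have $C_r\to1$. If $g<1/20$, then $20C_rg<1$ for some $r<1$. For this $r$, the sums $U_T$ are bounded, so $\varrho\le r^2<1$.

**Part (ii).** Take $r=(1+r_0)/2$. By Parseval's identity, $S_r(a)$ is the mean of $|q/p_a|^2$ on the circle of radius $r$. Each root $z_j$ satisfies
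$$|re^{i\omega}-z_j|\ge|e^{i\omega}-z_j|-\tfrac12(1-r_0)\ge\tfrac12|e^{i\omega}-z_j| .$$
Also $|q(re^{i\omega})|\le|q(e^{i\omega})|$, because $|q|$ is convex and $|q(0)|\le1\le|q(e^{i\omega})|$. Hence $C_r\le16$.

The same comparison, with $|z(z-\beta)|\le2$, gives $\sum_tr^{-2t}h_t(a_i)^2\le64S(a_i)$. By (14), the first term of (15) is at most $640\|e_0\|^2/\delta$. When $g\le1/640$, the second is at most $U_T/2$. Therefore
$$\mathbb E\|e_t\|^2\le\frac{1280}{\delta a_d}\,r^{2t}\|e_0\|^2 .\tag{16}$$
It follows that $R\le1/(1-r)=2/(1-r_0)\le4\bar R$. ∎

A nonzero initial buffer changes only the first term of (15), which stays finite. The decay rate $r^2$ for $e_t$ therefore holds from every initial state.

### A.4 Proof of Theorem 2, Theorem 3(i) and Corollary 4

**Theorem 2.** The tuning gives $\delta/s=\lambda$, $\eta L\le1/1280$ and $g\le1/640$. It also gives $\tau\mu=2\delta^2\le1/2$, so $a_d\ge\delta^2$ by (5).

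The discriminant of $p_a$ is $(1-a)(\delta^2-(1+\beta)^2a)$, which is nonpositive for $a\in[\delta^2,1]$. Both roots then have squared modulus $\beta(1-a)\le\beta$. Thus $\bar R\le1/\delta$ and $r\le(1+\sqrt\beta)/2\le1-\delta/4$. Theorem 1(ii) and (16) give the two stated bounds. Multiplying $R\le8\lambda/\mu$ by the smallest admissible $K$ gives (4).

**Theorem 3(i).** Combine (4) with (2) and minimize over $\lambda$.

**Corollary 4.** Take $\lambda=\mu\max\{1,\sqrt{640\kappa/K}\}$ and use $n(\lambda)\le n(0)$. For $K=\lceil1280(1+n(0)/W)\rceil$ we have $K=O(\kappa)$, so $K\lambda/\mu=O(\sqrt{\kappa K})$. ∎

### A.5 A necessary condition, and proof of Theorem 1(iii)

Consider a stable iteration (3) in the Gaussian model, written in an eigenbasis of $H$. Let $B=Wb$, and call an index $i$ *slow* if $\tau\lambda_i\le1/2$. By (2) and $\eta\le1/L$,
$$\#\{i\text{ not slow}\}\le2\tau\operatorname{tr}H\le2Kb .\tag{17}$$
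We claim that
$$\sum_{i\text{ slow}}\frac{s\lambda_i+(\nu s\lambda_i)^2}{\delta+\nu s\lambda_i}<8BK .\tag{18}$$

The claim is trivial if no index is slow. Otherwise, let $f_t=\sum_{j\text{ slow}}\lambda_j\,\mathbb E(e_t)_j^2$, and choose $e_0$ with $f_0>0$. By (1) and Jensen's inequality,
$$\mathbb E(\zeta_k)_i^2\ge\frac{\lambda_i}b\,\mathbb E\|e_{t,k}\|_H^2\ge\frac{\lambda_i}b\Big(1-\frac1{2K}\Big)^{2k}f_t .$$
Insert this in (6) and use $(1-\frac1{2K})^{K-1}\ge\frac12$. For slow $i$ we obtain
$$\mathbb E(\Delta_t)_i^2\ge\frac{s^2\lambda_i}{4BK}f_t .$$

Stability makes $F=\sum_tf_t$ finite, and (11) gives
$$F\ge f_0+\frac F{4BK}\sum_{i\text{ slow}}(s\lambda_i)^2S(a_i).$$
The last sum is therefore less than $4BK$. By (12), $0<p_{a_i}(-1)\le4$ and $a_i\le s\lambda_i$,
$$S(a_i)\ge\frac{1/(s\lambda_i)+\nu^2}{2(\delta+\nu s\lambda_i)} .$$
This proves (18).

If $\nu=\beta$, the $i$-th term of (18) is at least $\lambda_i/(\lambda_i+\delta/s)$. Adding (17) gives $d(\delta/s)<10BK$, which proves Theorem 1(iii). ∎

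### A.6 Proof of Theorem 3(ii)

Let $\Lambda=\lambda_1/(1+\tau\lambda_1)$, so that $a_1\ge s\Lambda$ by (5). Apply (13) with $r=\sqrt\varrho$, for which $1-r^2=1/R$ and $1-r\ge1/(2R)$. Using the first three bounds at $a_d\le s\mu$ and the fourth at $a_1$, we get
$$s\mu\ge\frac1{4R^2},\qquad\frac1R\le\delta+\nu s\mu\le4Rs\mu,\qquad s\Lambda<4,\qquad\nu s\Lambda<2 .\tag{19}$$
Here the upper bound on $\delta+\nu s\mu$ comes from multiplying $\delta+\nu a_d\le4Ra_d$ by $s\mu/a_d\ge1$.

Put $\lambda^\circ=\mu+\delta/(\nu s)$, with $\lambda^\circ=\infty$ if $\nu=0$, and let $\lambda=\min\{\lambda^\circ,\mu R\}$. Then $\lambda\ge\mu$ and $\lambda/\mu\le R\le N$. We bound the remaining terms of $N^*(L_W)$ at this $\lambda$.

**The effective dimension.** For every $i$,
$$\delta+\nu s\lambda_i\le(\delta+\nu s\mu)\Big(1+\frac{\lambda_i}{\lambda^\circ}\Big)\le4Rs\mu\,\frac{\lambda+\lambda_i}\lambda .$$
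By (18), the slow indices contribute at most $32BN$ to $(\lambda/\mu)d(\lambda)$. By (17), the others contribute at most $2BN$. Hence
$$\frac\lambda\mu\,d(\lambda)\le34BN .\tag{20}$$

**The top of the spectrum.** If $\lambda=\mu R$, then (19) gives $\Lambda/\mu\le16R^2$. If $\lambda=\lambda^\circ$, then
$$\frac1\lambda=\frac{\nu s}{\delta+\nu s\mu}\le R\nu s .\tag{21}$$
In both cases $\Lambda/\lambda\le16R$.

If the index $1$ is not slow, then $\Lambda>1/(3\tau)\ge L/(3K)$. This gives $L_W/\lambda\le L/\lambda\le48N$, and the proof is complete.

**The trace.** Otherwise every index is slow, so $\Lambda\ge2\lambda_1/3$ and $\lambda_1/\lambda\le24R$. Write
$$\frac{\operatorname{tr}H}\lambda=d(\lambda)+\frac1\lambda\sum_i\frac{\lambda_i^2}{\lambda+\lambda_i}.$$
The first term is at most $34BN$ by (20). For the second there are two cases.

- If $\lambda=\mu R$, it is at most $(\lambda_1/\lambda)d(\lambda)\le24R\cdot34BK=816BN$.
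- If $\lambda=\lambda^\circ$, then $\delta+\nu s\lambda_i\le\nu s(\lambda+\lambda_i)$, so (18) gives $\nu s\sum_i\lambda_i^2/(\lambda+\lambda_i)\le8BK$. By (21), the second term is at most $8BN$.

Altogether, $N^*(L_W)\le(1+34+24+34+816)N\le1000N$.

The last sentence of Theorem 3 follows from $L\le2\lambda_1+\operatorname{tr}H/b$ and from $N^*(c\ell)\le cN^*(\ell)$ for $c\ge1$. ∎

### A.7 Proof of Proposition 6 and Corollary 7

**Part (a).** With $\delta=1$, (19) gives $\Lambda/\mu\le16R$. Since $\tau\lambda_1\le K$, we also have $K\Lambda\ge\lambda_1/2$.

**Part (c).** Let $\sigma=1/(2\tau)$. With $\nu=0$, (18) and $\delta\le4Rs\mu$ give
$$\sum_{\lambda_i\le\sigma}\lambda_i\le32\mu BN .\tag{22}$$
If $\lambda_1\le\sigma$, then $\operatorname{tr}H/(\mu B)\le32N$. The expression in (c) tends to $\operatorname{tr}H/(\mu B)$ as its argument grows, so its infimum is at most $32N$.

Otherwise $1/(3\tau)<\Lambda\le16\mu R^2$. Together with $K\ge\tau L$, this gives $N\ge L/\sqrt{96\sigma\mu}$. Adding (22) proves (c).

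**Part (b).** For $\nu=\beta$, combine Theorem 1(iii) with $\delta/s\le4\mu R$ from (19). For $\nu=0$, decrease $\eta$ at fixed $\alpha\eta$ until every index is slow, and apply (22).

**Corollary 7.** Here $L\asymp L_W\asymp\operatorname{tr}H\asymp1$ and $\mu=d^{-\gamma}$. For $\mu\le\lambda\le1$ we have $d(\lambda)\asymp\lambda^{-1/\gamma}$. The first three rows follow from Proposition 6(a) and (b).

For the fourth row, $\sum_{\lambda_i\le\sigma}\lambda_i\gtrsim\sigma^{1-1/\gamma}$ when $2^\gamma\mu\le\sigma\le1$. Balancing the two terms of Proposition 6(c) gives $d^{\gamma/2}(d^{\gamma/2}/W)^{\gamma/(3\gamma-2)}$. Outside this range of $\sigma$, the expression is $\Omega(d^\gamma/W)$, which is no smaller.

For the last two rows, apply Theorem 3. On $[\mu,1]$ its objective is of order $1/\lambda+d^\gamma\lambda+d^\gamma\lambda^{1-1/\gamma}/W$, and beyond $1$ it is at least $d^\gamma$. The first and third terms balance at $1/\lambda=(d^\gamma/W)^{\gamma/(2\gamma-1)}$, where the second is dominated because $W\le\sqrt d$. At this $\lambda$, Theorem 2 uses $K\asymp d(\lambda)/W\asymp(d/W^2)^{\gamma/(2\gamma-1)}$. ∎

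### A.8 Proof of Proposition 5

We combine the tridiagonal quadratic of Nesterov (2004) with random rotations, in the spirit of Braverman et al. (2020) and Chewi et al. (2023).

**The instance.** Set
$$p=\frac1{1+n_0},\qquad\kappa'=p\kappa\ge2,\qquad\chi=\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1},\qquad k=\lceil2pQ\rceil .$$
Let $M_0$ be the $2k\times2k$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-\chi)$. Put $M=I+\frac{\kappa'-1}4M_0$. By Gershgorin's theorem, the spectrum of $M$ lies in $[1,\kappa']$.

Let $x$ be the unit vector with $x_j\propto\chi^j$. Since $\chi+\chi^{-1}-2=4/(\kappa'-1)$, we have $Mx=(c,0,\dots,0)$ for a scalar $c$. Moreover, $\sum_{j>k}x_j^2\ge\chi^{2k}/2$.

The parameter consists of $2k$ blocks in $\mathbb R^m$, with $m=4k(k+1)$. Let $O=\operatorname{diag}(O_1,\dots,O_{2k})$ have independent Haar orthogonal blocks, and fix a unit vector $u\in\mathbb R^m$. Define
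$$\theta_j^*=x_jO_ju,\qquad H_\xi=\xi\,O(M\otimes I)O^\top,\qquad\xi\sim\operatorname{Bernoulli}(p).$$
Then $L\le\kappa'$, $\mu\ge p$ and $n(0)=n_0$.

**Revealing the rotations.** Condition on the algorithm's seed and on all the $\xi$. With probability at least $1/2$, at most $k$ queries have $\xi=1$, and we work on this event. The other queries return zero. If $\xi=1$ and the query is $\theta$, block $j$ of the answer is $O_jv_j$, where
$$y_j=O_j^\top\theta_j,\qquad v_j=\sum_iM_{ji}y_i-c\,\mathbf 1_{j=1}u .$$

We reveal each $O_j$ on a growing subspace $U_j$, initially $\{0\}$. Given what has been revealed, the $O_j$ are independent and uniform among the orthogonal maps with these restrictions.

To answer a query, we first reveal every $y_j$. If $\theta_j\notin O_jU_j$, the unit vector along its component orthogonal to $O_jU_j$ is mapped by $O_j^\top$ to a uniform unit vector of $U_j^\perp$. We generate that vector by projecting and normalizing a fresh standard Gaussian vector, which is thereby added to $U_j$. We then add $v_j$ to $U_j$ and reveal $O_jv_j$.

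For the output $\hat\theta$ we reveal only the $y_j$. The whole procedure uses at most $2k(k+1)=m/2$ Gaussian vectors. Draw $m/2$ of them in advance, and let $Z$ be their span.

**The invariant.** After $i$ queries with $\xi=1$, we have $U_j\subseteq Z$ for all $j>i$. Indeed, revealing the $y_j$ preserves these inclusions. For $j>i+1$, the next $v_j$ is a combination of vectors $y_l$ with $l>i$, all of which lie in $Z$.

It follows that $O_j^\top\hat\theta_j\in Z$ for $j>k$, so $\|\hat\theta_j-\theta_j^*\|\ge|x_j|\operatorname{dist}(u,Z)$. Since $\mathbb E\operatorname{dist}(u,Z)^2=1/2$, the expected squared error averaged over $O$ is at least $\chi^{2k}/8$. Some fixed $O$ has at least this error. The bounds $\log(1/\chi)\le3/\sqrt{\kappa'}$ and $k\le2pQ+1$ finish the proof. ∎

### A.9 Proof of Proposition 8

By linearity, the error is the sum of two processes: one with $v_\xi=0$ started at $e_0$, and one with $v_\xi$ started at zero. In the first, inner steps do not increase the mean squared error, so Theorem 2 gives the exponential term. We now treat the second, in which $\zeta_k=(H_{\xi_k}-H)e_{t,k}+v_{\xi_k}$. Equations (6), (7) and (11) still hold.

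**The loss along the run.** Let $f_t=\frac1K\sum_k\mathbb E\|e_{t,k}\|_H^2$. Repeat (8) and (10), using $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$ and $\eta L\le1/2$. This gives
$$f_t\le\frac2\tau\,\mathbb E\|e_t\|_X^2+2\eta\operatorname{tr}\Gamma,\qquad\mathbb E\|\Delta_t\|^2_{(X+\delta I)^{-1}}\le2\tau(gf_t+\Psi).$$
By (11) and (14),
$$\sum_{t<2T}\mathbb E\|e_t\|_X^2\le20\tau\sum_{t<2T}(gf_t+\Psi).$$
Since $g\le1/640$, these inequalities imply $\sum_{t<2T}f_t\le90\,T\Psi$. Consequently,
$$Y:=\sum_{t<2T}\frac1K\sum_k\mathbb E\|\zeta_{t,k}\|_{H^{-1}}^2\le180\,T\big(\operatorname{tr}(H^{-1}\Gamma)+n(0)\Psi\big).$$

**Averaging.** Following Polyak and Juditsky (1992), sum the inner updates to get
$$H(\bar\theta_T-\theta^*)=\frac1{\tau T}\sum_{t=T}^{2T-1}P_t-\bar\zeta,\tag{23}$$
where $\bar\zeta$ is the corresponding average of the noise terms. By orthogonality, $\mathbb E\|\bar\zeta\|_{H^{-1}}^2\le Y/(WKT^2)$.

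To bound the sum of pseudo-gradients, let $x_0=0$ and $x_{t+1}=e_t-P_t$. Then $e_{t+1}=x_{t+1}+\beta(x_{t+1}-x_t)$, so $w_t=e_t-\beta x_t$ satisfies $w_{t+1}=w_t-P_t$.

In an eigendirection of $X$ with eigenvalue $a\le1$, consider $V=w^2+\beta ax^2$. Direct expansion shows that a noise-free step decreases $V$ by
$$\beta a(x-e)^2+a\big[\delta(1+(1-a)^2)+a(1-a)\big]e^2\ge0 .$$
The noise adds at most twice its variance to $\mathbb EV$. By (7), for $t\le2T$,
$$\mathbb E\|w_t\|_{H^{-1}}^2\le2\sum_{j<2T}\mathbb E\|\Delta_j\|_{H^{-1}}^2\le\frac{2\eta^2K}{W}\,Y .$$

The first term on the right of (23) is $(w_T-w_{2T})/(\tau T)$. Its mean squared $H^{-1}$-norm is thus at most $8Y/(WKT^2)$. Taking $H^{-1}$-norms in (23) completes the proof. ∎

### A.10 Proof of Proposition 9

Constants in this proof may depend on the model and the hyperparameters. Let $\mathcal R$ be the range of $J^\top$. Put $e(\theta)=J^+\psi(\theta)\in\mathcal R$, so that $\psi=Je$, and let $z_t=(e(\theta_t),u_{t-1})$. Let $t_*$ be the first time at which $\|\theta_t-\theta^*\|+\|u_{t-1}\|>\rho$, for a small $\rho>0$.

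**Linearization.** Within distance $O(\rho)$ of $\theta^*$, the Jacobian of $\psi$ is $J+O(\rho)$. Hence
$$\nabla\ell_\xi(\theta)=H_\xi e(\theta)+O(\rho\|e(\theta)\|),\qquad e(\theta')-e(\theta)=J^+J(\theta'-\theta)+O(\rho\|\theta'-\theta\|),$$
uniformly over the finitely many minibatches. Apply these estimates to the $K$ inner steps and the outer step. For $t<t_*$ we obtain
$$z_{t+1}=A_tz_t+O(\rho\|z_t\|),\qquad\|\theta_{t+1}-\theta_t\|\le C\|z_t\|.$$
The matrices $A_t$ are i.i.d. They act on $\mathcal R\times\mathcal R$ as Algorithm 1 does on the quadratic, and they multiply the $\mathcal R^\perp$-component of the buffer by $\beta$.

**A Lyapunov function.** Fix numbers $e^{-\mu/(8\lambda)}<r_1<r_2<r_3=e^{-\mu/(10\lambda)}$. By Appendices A.3 and A.4, and because $\beta<r_1$, the series
$$V(z)=\sum_{t\ge0}r_1^{-2t}\,\mathbb E\|A_{t-1}\cdots A_0z\|^2$$
converges. It defines a positive-definite quadratic form with $\mathbb EV(A_0z)\le r_1^2V(z)$. For small enough $\rho$, the nonlinear iteration therefore satisfies $\mathbb E[V(z_{t+1})\mid\text{past}]\le r_2^2V(z_t)$ on $\{t<t_*\}$. It follows that
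$$\mathbb E\sum_{t\le t_*}r_3^{-t}\|z_t\|\le C\|z_0\| .$$

**No exit.** By Markov's inequality, this sum is at most $C\|z_0\|/\varepsilon$ with probability at least $1-\varepsilon$. If $\theta_0$ is close enough to $\theta^*$, then on this event the initial distance, the path length up to $t_*$ and the buffer are each below $\rho/3$. Hence $t_*=\infty$. The path has finite length and $\|z_t\|=O(r_3^t)$, which proves the claim. ∎
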